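# A staircase law between the expressivity and the accuracy of variational quantum eigensolvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expressivity of a variational ansatz can be measured by its covering number. We determine how much accuracy a given amount of expressivity can buy a variational quantum eigensolver. For random $b$-body fermionic Hamiltonians on $N$ modes, we find, up to factors depending only on $b$, the largest fraction of the ground energy that an ansatz with log covering number $x$ can reach. The answer is a staircase. It grows as $\sqrt{x}$, except on the plateaus $N^2\le x\le N^3$, $N^4\le x\le N^5$, and so on, and it saturates at $x=N^{2b}$. Each step is attained by one excitation rank of unitary coupled cluster. The upper bound rests on a new inequality, which controls the norm of a fermionic Hamiltonian of any degree by the even partition norms of its coupling tensor.

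---

*Introduction.*—A variational quantum eigensolver (VQE) searches a family of trial states, the ansatz, for a state of low energy [1]. In quantum chemistry, ansätze come in a hierarchy that starts from mean-field states and continues through unitary coupled cluster (UCC) with double, triple and higher excitations [2]. Each level has about $N^2$ times as many parameters as the last. Much effort has therefore gone into ansätze of intermediate size [3].

Du, Tu, Yuan and Tao [4] proposed measuring the expressivity of an ansatz by a covering number. They bounded its logarithm by roughly the number $N_{gt}$ of trainable gates, and evaluated the bound for UCC with singles and doubles (UCCSD). For quantum neural networks, such estimates yield generalization bounds [4,5]. For VQEs, Ref. [4] related expressivity to accuracy numerically, and left open how to quantify the "modest" expressivity that a good ansatz should have.

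Random Hamiltonians allow this issue to be posed exactly. For local qubit Hamiltonians, product states already reach a constant fraction of the ground energy [6,7]. Fermions behave differently. In the Sachdev–Ye–Kitaev (SYK) model of degree $2b$, Gaussian states reach only a fraction $O(N^{(1-b)/2})$, while suitable correlated states reach a constant fraction [8–11]. For arbitrary ansätze, the argument of Ref. [7] shows that $e^x$ states reach at most a fraction $O(\sqrt{x/N^{b+1}})$, and Ref. [12] applies it to thermal states. Recently, Ref. [13] bounded the error of Gaussian states for every quartic Hamiltonian. These results constrain parts of a curve whose shape has not been determined: *what is the best accuracy available at each level of expressivity?*

Here we determine the whole curve, for every $b$. The bound of Ref. [7] turns out to be sharp only up to $x=N^2$. Beyond that point, growth alternates with plateaus, on which multiplying $x$ by $N$ gains at most a constant factor, however the ansatz is designed. We then show that UCC ansätze with shared amplitudes are optimal along the entire curve. The main tool is a fermionic analogue of Latała's bound for Gaussian chaoses [14], which holds for every Hamiltonian and may be useful elsewhere.

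*Expressivity and accuracy of VQEs.*—Consider $N$ fermionic modes stored in $N$ qubits. The Majorana operators $\gamma_1,\dots,\gamma_{2N}$ are Hermitian and obey $\{\gamma_i,\gamma_j\}=2\delta_{ij}$. For $S=\{i_1<\dots<i_s\}$, write $\gamma_S=\gamma_{i_1}\cdots\gamma_{i_s}$. Let $\Lambda^s$ be the $s$-th exterior power of $\mathbb R^{2N}$, with orthonormal basis $(e_S)_{|S|=s}$ and Euclidean norm $|\cdot|$. Each $f\in\Lambda^s$ defines the Hermitian operator

$$
\Gamma(f)=\mathrm i^{s(s-1)/2}\sum_{|S|=s}f_S\gamma_S .
$$

Fix $b\ge1$ and let $N\ge 8b$. We take $H=\Gamma(J)$, where $J$ is a standard Gaussian vector in one of two spaces. The first is $\Lambda^{2b}$, which gives the SYK model. The second is the subspace on which $\Gamma(J)$ conserves particle number. All results hold for both. Positive constants $c,C$ depend only on $b$ and may change between occurrences.

An ansatz is a nonempty set $\mathcal S$ of $N$-qubit density matrices, fixed before $J$ is drawn. Its parameters may be optimized without any computational restriction.

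**Definition 1 (Expressivity and accuracy).** *The covering number $\mathcal N(\mathcal S,\epsilon)$ is the least number of states such that each member of $\mathcal S$ is within $\epsilon$ of one of them in trace norm. The accuracy of $\mathcal S$ is $\mathcal R(\mathcal S)=\mathcal E(\mathcal S)/\mathcal E_0$, where*

$$
\mathcal E(\mathcal S)=\mathbb E\sup_{\rho\in\mathcal S}\big[-\operatorname{Tr}(H\rho)\big],\qquad \mathcal E_0=\mathbb E\big[-\lambda_{\min}(H)\big].
$$

This is the covering number of the VQE hypotheses of Ref. [4], taken uniformly over observables of norm at most one. The following theorem, proved in Appendix A, gives the optimal relation between the two quantities.

**Theorem 1.** *Define*

$$
\Phi(x)=\max_{u\in\{1,\dots,b\}}\sqrt{\frac{\min\{x,N^{2u}\}}{N^{b+u}}}. \tag{1}
$$

*(i) For every ansatz $\mathcal S$ and every $\epsilon>0$,*

$$
\mathcal R(\mathcal S)\le C\,\Phi\big(\ln\mathcal N(\mathcal S,\epsilon)\big)+2\epsilon .
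$$

*(ii) For every integer $m\ge1$, some ansatz with at most $2^m$ states has $\mathcal R(\mathcal S)\ge c\,\Phi(m)$.*

At resolution $\epsilon\le N^{-b}$, the two parts match up to constants for all $x\ge1$. The table shows $\Phi$ for two-body and three-body interactions.

| Range of $x$ | $b=2$ | $b=3$ | Optimal excitations |
|---|---|---|---|
| $[1,N^2]$ | $\sqrt{x/N^3}$ | $\sqrt{x/N^4}$ | singles |
| $[N^2,N^3]$ | $N^{-1/2}$ | $N^{-1}$ | singles (plateau) |
| $[N^3,N^4]$ | $\sqrt{x/N^4}$ | $\sqrt{x/N^5}$ | doubles |
| $[N^4,N^5]$ | $1$ | $N^{-1/2}$ | doubles (plateau) |
| $[N^5,N^6]$ | $1$ | $\sqrt{x/N^6}$ | triples, for $b=3$ |

In general there are $b-1$ plateaus before saturation. The $u$-th occupies $N^{2u}\le x\le N^{2u+1}$ and has height $N^{(u-b)/2}$. The values $x=N^2,N^4,\dots,N^{2b}$ thus give a precise meaning to modest expressivity in these models. Going below one of them loses accuracy, while going above it by a factor of up to $N$ gains only a constant.

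**Remark.** Theorem 1 also describes typical instances. The optimized energy deviates from its mean by more than $t\,\Phi(1)\mathcal E_0$ with probability at most $2e^{-ct^2}$. Moreover, for $b=2$ the inequality of Ref. [13] fixes the leading constant on the plateau: an ansatz with $\ln\mathcal N(\mathcal S,N^{-2})=o(N^3)$ has at most $1+o(1)$ times the accuracy of Gaussian states. Both claims are proved in Appendix A.

*Optimality of coupled-cluster ansätze.*—We next describe the ansätze behind Theorem 1(ii). Let $n=\lfloor N/4\rfloor$ and choose three disjoint sets of $n$ modes, called core, occupied and virtual. The reference determinant $|\phi_0\rangle$ has exactly the core and occupied modes filled. Let $a_i=(\gamma_{2i-1}+\mathrm i\gamma_{2i})/2$.

An excitation $e$ of rank $u$ consists of $u$ occupied modes $i_1<\dots<i_u$ and $u$ virtual modes $v_1<\dots<v_u$. There are $M=\binom nu^2$ of them. Put

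$$
T_e=a_{v_1}^\dagger\cdots a_{v_u}^\dagger a_{i_1}\cdots a_{i_u},\qquad K_e=T_e-T_e^\dagger .
$$

Divide the excitations into $m\le M$ classes whose sizes differ by at most one, and let $\ell(e)$ be the class of $e$. For fixed signs $\zeta_e$ and any fixed order of the factors, define

$$
|\psi(\boldsymbol\theta)\rangle=\prod_e\exp\big(\zeta_e\theta_{\ell(e)}K_e\big)|\phi_0\rangle . \tag{2}
$$

This is a frozen-core UCC ansatz with $m$ amplitudes. Two values per amplitude suffice, as shown in Appendix B.

**Proposition 1.** *Let $1\le u\le b$, $1\le m\le M$ and $\theta_0=\sqrt{n/(32u^2M)}$. There are signs $\zeta_e$, independent of $J$, for which the set $\mathcal S$ of states in Eq. (2) with $\boldsymbol\theta\in\{\pm\theta_0\}^m$ satisfies*

$$
\mathcal E(\mathcal S)\ge\frac1{11u}\sqrt{m\,n\binom n{b-u}} .
$$

The covering argument of Ref. [4] translates these results into gate counts. The proof is in Appendix C.

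**Corollary 1.** *Consider a circuit with $N_{gt}\ge1$ trainable gates, each on at most $k$ qubits, and any number of fixed gates and ancillas. Its accuracy satisfies*

$$
\mathcal R\le C\,\Phi(4^kN_{gt}\ln N).
$$

*Conversely, accuracy $c\,\Phi(N_{gt})$ is attained with at most $N_{gt}$ trainable single-qubit gates and $\mathrm{poly}(N)$ fixed gates. If every gate is followed by global depolarization at rate $p\in(0,1]$, then $\mathcal R\le C\,\Phi(4^kp^{-1}\ln N)$, whatever the size of the circuit.*

For two-body Hamiltonians, Trotterized UCCSD on $|\phi_0\rangle$ contains the ansatz with $u=2$ and $m=M$, so it reaches a constant fraction of the ground energy. Heavy pruning removes its advantage. Suppose that $m$ excitations and their angles are selected from a polynomial pool after seeing $H$, as in Ref. [3]. The set of all possible outputs has log covering number $O(m\ln N)$ at resolution $N^{-2}$. By the Remark, $m=o(N^3/\ln N)$ excitations then give no asymptotic improvement over Gaussian states.

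*Norm of fermionic Hamiltonians.*—The plateaus come from a deterministic restriction on fermionic correlations. For $f\in\Lambda^{2b}$ and $1\le j\le b$, define

$$
\|f\|_{(j)}=\sup\,\langle f,\omega_1\wedge\cdots\wedge\omega_j\rangle . \tag{3}
$$

The supremum runs over unit forms $\omega_i$ of **positive even** degrees summing to $2b$. In particular, $\|f\|_{(1)}=|f|$. The following theorem is proved in Appendix D.

**Theorem 2.** *For every $N$ and every $f\in\Lambda^{2b}$,*

$$
\|\Gamma(f)\|\le C\max_{1\le j\le b}N^{j/2}\|f\|_{(j)} . \tag{4}
$$

By duality, the degree-$2b$ correlation tensor of any state is $C$ times a convex combination of products $\omega_1\wedge\cdots\wedge\omega_j$ of even forms with $|\omega_i|\le\sqrt N$. A product with $j=b-u+1$ factors has length $O(N^{j/2})$ and is described by $O(N^{2u})$ numbers. Moving from $u$ to $u+1$ provides more directions, but shortens the available vectors by $\sqrt N$. The maximum of $e^x$ Gaussian variables grows at most as $\sqrt x$, so $x$ must increase by a factor $N$ before the new directions help. This is the width of each plateau.

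Equation (4) has the form of Latała's moment bound [14] at moment order $N$, with every partition containing an odd block removed. Since $\|f\|_{(j)}\le C|f|$, it refines the commutation-index bound $\|\Gamma(f)\|\le CN^{b/2}|f|$ of Refs. [7,9,15]. The case $b=2$ follows from Parekh's inequality [13], and Ref. [16] gives a related de Finetti theorem for fermion pairs. We are not aware of an earlier bound that resolves all the intermediate values of $j$. None of the exponents $j/2$ can be lowered, since the proof of Theorem 1(i) would then contradict Theorem 1(ii).

*Discussion and conclusions.*—We have determined the optimal accuracy of VQEs on random fermionic Hamiltonians as a function of their expressivity, and found that the coupled-cluster hierarchy attains it at every scale. The results hold up to constants depending on $b$, with an additional logarithm when stated in gate counts. They do not address chemical accuracy or ansätze that exploit the structure of particular molecules. It remains open whether the higher plateaus have sharp leading constants, as the two-body plateau does, and how the staircase changes for sparse or geometrically local couplings.

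---

## Appendix A: Proof of Theorem 1

Since $J$ and $-J$ have the same law, we maximize energy throughout the appendices. For fixed vectors $v_1,\dots,v_L$, the standard Gaussian maximal inequality gives, in both ensembles,

$$
\mathbb E\max_{l\le L}\langle J,v_l\rangle\le\sqrt{2\ln L}\,\max_l|v_l| . \tag{A1}
$$

The proof uses Proposition 1, Theorem 2 and the following lemma.

**Lemma 1.** *For $1\le j\le b$, we have $\|f\|_{(j)}\le C|f|$ for all $f\in\Lambda^{2b}$, and $\mathbb E\|J\|_{(j)}\le CN^{b-j+1}$.*

*Proof.* For forms of degrees $r,r'$, applying Cauchy–Schwarz to each coefficient gives $|\omega\wedge\omega'|^2\le\binom{r+r'}r|\omega|^2|\omega'|^2$. Thus every product in Eq. (3) has length at most $\sqrt{(2b)!}$, which proves the first claim.

Now fix the degrees of the factors. Each is at most $2(b-j+1)$, so each unit sphere has a $1/(2j)$-net with at most $\exp(CN^{2(b-j+1)})$ points. By multilinearity, the supremum over the spheres is at most twice the maximum over the nets. Apply Eq. (A1) and sum over the boundedly many choices of degrees. ∎

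*Proof of Theorem 1.* Theorem 2 and Lemma 1 give $\mathbb E\|H\|\le CN^{b+1/2}$. Proposition 1 with $u=b$ and $m=M$ gives the matching lower bound. Hence

$$
cN^{b+1/2}\le\mathcal E_0\le CN^{b+1/2}. \tag{A2}
$$

For (i), first let $\mathcal S=\{\rho_1,\dots,\rho_L\}$ and put $x=\ln L$. Let $l(J)$ be the first index that maximizes $\operatorname{Tr}(H\rho_l)$, and set $\hat J=\mathbb E[J\mid l(J)]$. The energy is linear in $J$, so

$$
\mathcal E(\mathcal S)=\mathbb E\operatorname{Tr}\big(\Gamma(\hat J)\rho_{l(J)}\big)\le\mathbb E\lambda_{\max}\big(\Gamma(\hat J)\big)\le C\sum_{j=1}^bN^{j/2}\,\mathbb E\|\hat J\|_{(j)} . \tag{A3}
$$

Let $v_l$ be the value of $\hat J/|\hat J|$ on the event $l(J)=l$, or zero if this is undefined. Equation (A1) gives

$$
\mathbb E|\hat J|=\mathbb E\langle J,v_{l(J)}\rangle\le\sqrt{2x}. \tag{A4}
$$

Jensen's inequality gives $\mathbb E\|\hat J\|_{(j)}\le\mathbb E\|J\|_{(j)}$. The two parts of Lemma 1 therefore yield

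$$
\mathbb E\|\hat J\|_{(j)}\le C\min\{\sqrt x,\,N^{b-j+1}\}.
$$

Substitute this into Eq. (A3) and set $u=b-j+1$. The result is $\mathcal E(\mathcal S)\le CN^{b+1/2}\Phi(x)$, so $\mathcal R(\mathcal S)\le C\Phi(x)$.

For a general $\mathcal S$, replacing a state by its representative in an $\epsilon$-cover changes the energy by at most $\epsilon\|H\|$. Since $H$ is traceless, $\|H\|\le\lambda_{\max}(H)-\lambda_{\min}(H)$, and so $\mathbb E\|H\|\le2\mathcal E_0$. This proves (i).

For (ii), choose $u$ attaining the maximum in $\Phi(m)$ and apply Proposition 1 with $\min\{m,M\}$ classes. We have $M\ge cN^{2u}$ and $n\binom n{b-u}\ge cN^{b-u+1}$. Equation (A2) now gives the claim. ∎

*Proof of the Remark.* By Theorem 2 and Lemma 1, the optimized energy is a $CN^{b/2}$-Lipschitz function of $J$. By Eq. (A2), $N^{b/2}$ is comparable to $\Phi(1)\mathcal E_0$. Gaussian concentration gives the first claim.

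For $b=2$, let $G(f)$ be the largest expectation of $\Gamma(f)$ in a Gaussian state. Theorem 1.2 of Ref. [13] gives $\lambda_{\max}(\Gamma(f))\le G(f)+C\sqrt N|f|$ for every $f\in\Lambda^4$. Use this in place of the last step of Eq. (A3). Convexity of $G$ and Eq. (A4) show that any set of $e^x$ states obeys

$$
\mathcal E(\mathcal S)\le\mathbb E\,G(J)+C\sqrt{Nx}.
$$

The states in Eq. (2) with $u=1$ are Slater determinants, so Proposition 1 gives $\mathbb E\,G(J)\ge cN^2$. If $x=o(N^3)$, both $\sqrt{Nx}$ and the covering error $2N^{-2}\mathcal E_0$ are $o(N^2)$. ∎

## Appendix B: Proof of Proposition 1

Small coupling-dependent perturbations of a simple state have been used to lower the SYK energy in Refs. [8–11]. We combine this idea with shared amplitudes and a frozen core. Write $X_e=T_e+T_e^\dagger$, and note that $\|X_e\|=\|K_e\|=1$.

**Lemma 2.** *Let $\eta_e$ be independent uniform signs and $|\psi_\eta\rangle=\prod_e\exp(\eta_e\theta_0K_e)|\phi_0\rangle$. Then, for every $e$,*

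$$
\mathbb E\big[\eta_e\langle\psi_\eta|X_e|\psi_\eta\rangle\big]\ge\theta_0 .
$$

*Proof.* A given occupied or virtual mode belongs to a fraction $u/n$ of the excitations. Thus at most $\Delta=2u^2M/n$ excitations share a mode with $e$. We have $\Delta\ge1$ and $\Delta\theta_0^2=1/16$.

For each excitation $h$, define

$$
\mathcal U_h^\pm(Y)=\exp(\mp\theta_0K_h)\,Y\exp(\pm\theta_0K_h),\qquad
\mathcal P_h=\tfrac12(\mathcal U_h^++\mathcal U_h^-),\qquad
\mathcal D_h=\tfrac12(\mathcal U_h^+-\mathcal U_h^-).
$$

Each $\mathcal P_h$ is a contraction in operator norm. Taylor's formula gives

$$
\|\mathcal P_hY-Y\|\le2\theta_0^2\|Y\|,\qquad\|\mathcal D_hY\|\le2\theta_0\|Y\|.
$$

Suppose that $Y$ is a polynomial in the Majorana operators of the modes of $e$. Since $K_h$ is even, $\mathcal P_hY=Y$ whenever $h$ and $e$ share no mode. By telescoping, any product $\mathcal P$ of distinct maps $\mathcal P_h$ satisfies

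$$
\|\mathcal PY-Y\|\le\sum_h\|\mathcal P_hY-Y\|\le2\Delta\theta_0^2\|Y\|=\|Y\|/8. \tag{B1}
$$

Averaging over the signs turns the desired expectation into $\langle\phi_0|\mathcal P\mathcal D_e\mathcal P'(X_e)|\phi_0\rangle$, for two such products $\mathcal P,\mathcal P'$. Apply Eq. (B1) first to $X_e$ and then to $\mathcal D_eX_e$. Removing $\mathcal P'$ and then $\mathcal P$ changes the expectation by at most $\theta_0/4$ each time.

Finally, $\exp(\pm\theta_0K_e)|\phi_0\rangle=\cos\theta_0|\phi_0\rangle\pm\sin\theta_0\,T_e|\phi_0\rangle$. Since $\theta_0\le1/4$, we obtain $\langle\phi_0|\mathcal D_eX_e|\phi_0\rangle=\sin2\theta_0\ge3\theta_0/2$. ∎

*Proof of Proposition 1.* Put $D=\binom n{b-u}$ and

$$
W=\sum_B\prod_{i\in B}(2a_i^\dagger a_i-1),
$$

where $B$ runs over the $(b-u)$-element subsets of the core. Every state in Eq. (2) is an eigenvector of $W$ with eigenvalue $D$.

The operator $X_eW$ is Hermitian, conserves particle number, and is homogeneous of degree $2b$ in the Majorana operators. Write it as $\Gamma(y_e)$. Each of its monomials determines $e$, so the $y_e$ are orthogonal. Their lengths satisfy

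$$
|y_e|^2=2^{-N}\operatorname{Tr}(X_e^2W^2)=2^{1-2u}D .
$$

In either ensemble we may write $J=\sum_eg_ey_e/|y_e|+J^\perp$, where the $g_e$ are independent standard normal variables and $J^\perp$ is centered and independent of them. For a state $\psi$ of the ansatz,

$$
\langle\psi|H|\psi\rangle=\sqrt{2^{2u-1}D}\,\sum_eg_e\langle\psi|X_e|\psi\rangle+\langle\psi|\Gamma(J^\perp)|\psi\rangle. \tag{B2}
$$

Draw the signs $\zeta_e$ uniformly and independently of $J$. Then $g'_e=\zeta_eg_e$ are independent standard normal variables, independent of $\zeta$. Choose

$$
\theta_\ell=\theta_0s_\ell,\qquad s_\ell=\operatorname{sgn}\sum_{e:\,\ell(e)=\ell}g'_e .
$$

The resulting state is $\psi_\eta$ with $\eta_e=\zeta_es_{\ell(e)}$. It is independent of $J^\perp$, so the last term of Eq. (B2) has mean zero.

Conditionally on $g'$, the $\eta_e$ are independent uniform signs, and $g_e=\eta_es_{\ell(e)}g'_e$. If $e$ lies in a class of size $M_\ell$, symmetry gives $\mathbb E[s_\ell g'_e]=\sqrt{2/(\pi M_\ell)}$. Lemma 2 and $M_\ell\ge M/(2m)$ now yield

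$$
\mathbb E\langle\psi_\eta|H|\psi_\eta\rangle
\ge\sqrt D\,\theta_0\sum_{\ell=1}^m\sqrt{\frac{2M_\ell}{\pi}}
\ge\sqrt{\frac{mnD}{32\pi u^2}} .
$$

Some fixed choice of $\zeta$ achieves at least this average. Since $32\pi<11^2$, the proposition follows. ∎

## Appendix C: Proof of Corollary 1

*Proof of Corollary 1.* We use the gate-by-gate cover of Ref. [4]. For $0<\delta<1/10$, the group $U(2^k)$ has an operator-norm $\delta$-cover with at most $(7/\delta)^{4^k}$ elements [17, Lemma 1]. Replacing one gate by its representative changes the output by at most $2\delta$ in trace norm. With $\epsilon=N^{-b}$ and $\delta=\epsilon/(2N_{gt})$, we obtain

$$
\ln\mathcal N(\mathcal S,\epsilon)\le4^kN_{gt}\ln(14N_{gt}N^b).
$$

We also have $\epsilon\le\Phi(1)$ and

$$
\Phi(\lambda x)\le\max\{1,\sqrt\lambda\}\,\Phi(x). \tag{C1}
$$

For $N_{gt}\le N^{2b}$, the first claim follows from Theorem 1. For larger $N_{gt}$ it is trivial, because $\Phi=1$.

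For the converse, take the ansatz used in Theorem 1(ii), with at most $N_{gt}$ classes. Store the sign of each $\theta_\ell$ in an ancilla, set by one trainable single-qubit gate. Then apply the fixed unitaries $\exp(\zeta_e\theta_0Z_{\ell(e)}\otimes K_e)$, where $Z_\ell$ is the Pauli operator on ancilla $\ell$. There are $O(N^{2b})$ of them. Under the Jordan–Wigner transformation, each is a product of boundedly many commuting Pauli rotations and costs $O(N)$ gates.

Finally, global depolarization after each of $N_g\ge N_{gt}$ gates multiplies the expectation of a traceless observable by $(1-p)^{N_g}\le e^{-pN_{gt}}$. Apply the first claim and Eq. (C1) with $\lambda=pN_{gt}$, and use $e^{-\lambda}\max\{1,\sqrt\lambda\}\le1$. ∎

## Appendix D: Proof of Theorem 2

Write $\gamma(f)=\sum_Sf_S\gamma_S$, so that $\gamma(f)^\dagger\gamma(f)=\Gamma(f)^2$. Define the contraction $\partial_\omega$ by $\langle\partial_\omega f,f'\rangle=\langle f,\omega\wedge f'\rangle$, and abbreviate $\partial_S=\partial_{e_S}$.

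For a finite family $\mathbf f=(f_\nu)$ in $\Lambda^s$, define its strong and weak norms by

$$
\sigma(\mathbf f)=\Big\|\sum_\nu\Gamma(f_\nu)^2\Big\|^{1/2},\qquad
w(\mathbf f)=\sup_{|v|=1}\Big\|\sum_\nu v_\nu\Gamma(f_\nu)\Big\|,
$$

where $v$ is real. Let $\partial^r\mathbf f$ be the family $(\partial_Sf_\nu)$ indexed by all $\nu$ and all $S$ with $|S|=r$. The main step compares the two norms, with an error involving only forms of lower degree.

**Lemma 3.** *Let $\mathbf f$ have degree $s\ge1$, and put $A=\sum_{r=1}^s\sigma(\partial^r\mathbf f)^2$. If $s$ is odd, then $\sigma(\mathbf f)^2\le4A$. If $s$ is even, then*

$$
\sigma(\mathbf f)^2\le C_s\big(w(\mathbf f)^2+A\big).
$$

*The constant $C_s$ depends only on $s$, and not on $N$ or the size of the family.*

The proof of Lemma 3 is deferred to Appendix D.1.

*Proof of Theorem 2.* Up to signs and zero members, $\partial^{r'}\partial^r\mathbf f$ consists of $\binom{r+r'}r$ copies of $\partial^{r+r'}\mathbf f$. In degree zero, $\sigma=w$. Lemma 3 and induction on $s$ therefore give, with a new constant $C_s$,

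$$
\sigma(\mathbf f)\le C_s\max\{w(\partial^r\mathbf f):0\le r\le s,\ s-r\text{ even}\}. \tag{D1}
$$

For $f\in\Lambda^{2b}$, we have the identity

$$
2b\,\gamma(f)=\sum_{i=1}^{2N}\gamma_i\,\gamma(\partial_{\{i\}}f).
$$

As in Ref. [9], Cauchy–Schwarz then gives $\|\Gamma(f)\|\le\sqrt{2N}\,\sigma(\partial^1f)/(2b)$. Applying Eq. (D1) to the family $\partial^1f$, which has odd degree, yields

$$
\|\Gamma(f)\|\le C\sqrt N\max_{r\in\{2,4,\dots,2b\}}\ \sup_{\omega\in\Lambda^r,\,|\omega|=1}\|\Gamma(\partial_\omega f)\| . \tag{D2}
$$

The supremum for $r=2b$ equals $\|f\|_{(1)}$. For $r<2b$, Eq. (3) gives $\|\partial_\omega f\|_{(j)}\le\|f\|_{(j+1)}$. Induction on $b$ in Eq. (D2) proves Eq. (4). ∎

### D.1 Proof of Lemma 3

We repeatedly replace each observable by its average over twice as many copies of the system. In the limit the averages commute, and their strong norm is bounded by the weak norm. The task is to show that little of the strong norm is lost along the way. At each doubling we add a small amount of noise and then take a canonical purification.

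The loss is controlled by the next lemma. It is a form of the environment-based bounds on quantum Fisher information used in noisy metrology [18,19], and we include its proof.

**Lemma 4.** *Let $\pi$ be a unital $*$-homomorphism between full matrix algebras, let $\varphi$ be a state on its codomain, and let $\varrho$ be the density matrix of $\varphi\circ\pi$. If $F,G$ are Hermitian and $G$ commutes with the image of $\pi$, then*

$$
\operatorname{Tr}(\varrho F^2)-\operatorname{Tr}(\sqrt\varrho\,F\sqrt\varrho\,F)\le\varphi\big((\pi(F)-G)^2\big).
$$

*Proof.* Work in an eigenbasis of $\varrho$, with eigenvalues $\lambda_i$. With the convention $0/0=0$, put

$$
Y_{ij}=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}F_{ij},\qquad
Q=\sum_{i,j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}|F_{ij}|^2 .
$$

Then $Y^\dagger=-Y$, $\operatorname{Tr}(\varrho[Y,F])=Q$ and $\operatorname{Tr}(\varrho Y^\dagger Y)=Q/2$. Let $R=\pi(F)-G$. Since $G$ commutes with $\pi(Y)$, Cauchy–Schwarz gives

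$$
Q=\varphi\big([\pi(Y),R]\big)\le2\sqrt{Q/2}\,\sqrt{\varphi(R^2)}.
$$

Thus $Q/2\le\varphi(R^2)$. The left side of the lemma equals $\frac12\sum_{i,j}(\sqrt{\lambda_i}-\sqrt{\lambda_j})^2|F_{ij}|^2$, which is at most $Q/2$. ∎

*Proof of Lemma 3.* Write $F_\nu=\Gamma(f_\nu)$, acting on $\mathcal K=\mathbb C^{2^N}$. Transposes are taken in the occupation basis.

**Adding noise.** Attach an auxiliary copy of $\mathcal K$. Identify $\gamma_i$ with $\gamma_i\otimes I$, and put $\xi_i=P\otimes\gamma_i$, where $P$ is fermion parity. Together these are $4N$ Majorana operators. For $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$, so are

$$
\gamma_i'=\alpha\gamma_i+\beta\xi_i,\qquad\gamma_i''=\beta\gamma_i-\alpha\xi_i . \tag{D3}
$$

Let $F'_\nu$ and $F''_\nu$ be obtained from $F_\nu$ by substituting $\gamma'$ and $\gamma''$ for $\gamma$. Expanding each monomial gives

$$
\begin{aligned}
F'_\nu&=\mathrm i^{s(s-1)/2}\sum_S\alpha^{s-|S|}\beta^{|S|}\,\xi_S\,\gamma(\partial_Sf_\nu),\\
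F''_\nu&=\mathrm i^{s(s-1)/2}\sum_S\beta^{s-|S|}(-\alpha)^{|S|}\,\xi_S\,\gamma(\partial_Sf_\nu).
\end{aligned} \tag{D4}
$$

Let $\varphi$ be the product of a state $\rho$ on $\mathcal K$ and the maximally mixed auxiliary state. Terms with different $S$ are orthogonal for the inner product $\varphi(X^\dagger Y)$, because their auxiliary trace vanishes. The squared length of $\xi_S\gamma(\partial_Sf_\nu)$ is $\operatorname{Tr}(\rho\,\Gamma(\partial_Sf_\nu)^2)$.

**Odd degree.** Take $\alpha=\beta=2^{-1/2}$, and choose $\rho$ with $\sum_\nu\operatorname{Tr}(\rho F_\nu^2)=\sigma(\mathbf f)^2$. Since $s$ is odd, $F'_\nu$ and $F''_\nu$ anticommute, so $(F'_\nu)^2\le(F'_\nu-F''_\nu)^2$. The term $S=\varnothing$ cancels in the difference. By Eq. (D4),

$$
2^{-s}\sigma(\mathbf f)^2\le\sum_\nu\varphi\big((F'_\nu)^2\big)\le\sum_\nu\varphi\big((F'_\nu-F''_\nu)^2\big)\le4\cdot2^{-s}A .
$$

This proves the first claim.

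**Even degree: one doubling.** Define $F_\nu^{(0)}=F_\nu$ and

$$
F_\nu^{(t+1)}=\tfrac12\Big(F_\nu^{(t)}\otimes I+I\otimes(F_\nu^{(t)})^{\mathsf T}\Big),\qquad
x_t=\Big\|\sum_\nu(F_\nu^{(t)})^2\Big\| .
$$

Thus $F_\nu^{(t)}=2^{-t}\sum_{z=1}^{2^t}F_{\nu,z}$ acts on the ordinary tensor product $\mathcal K^{\otimes2^t}$. Here $F_{\nu,z}$ is either $F_\nu$ or $F_\nu^{\mathsf T}$ on copy $z$, and the choice does not depend on $\nu$.

On a transposed copy we use the Majorana operators $\gamma_i^{\mathsf T}$, which also anticommute with $P$. Up to a sign depending only on $s$, the operator $F_\nu^{\mathsf T}$ is the same polynomial in them as $F_\nu$ is in the $\gamma_i$. The substitution $\gamma_i\mapsto\gamma_i^{\mathsf T}$ extends to a $*$-automorphism, so the norms entering $A$ are the same on every copy.

Choose a state $\rho$ on $\mathcal K^{\otimes2^t}$ attaining $x_t$. Attach a maximally mixed auxiliary system to each copy, call the joint state $\varphi$, and define the operators in Eq. (D3) on each copy. Let $\pi$ be the unital $*$-homomorphism that substitutes $\gamma'$ for $\gamma$ on every copy. Let $\varrho$ be the density matrix of $\varphi\circ\pi$, and set

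$$
G_\nu=(\alpha/\beta)^s\,2^{-t}\sum_zF''_{\nu,z}.
$$

Since $s$ is even, $G_\nu$ commutes with the image of $\pi$.

Expand $\pi(F_\nu^{(t)})$ and $G_\nu$ using Eq. (D4). In both, the terms with $S=\varnothing$ sum to $\alpha^sF_\nu^{(t)}$. The other terms are indexed by pairs $(z,S)$ with $S\ne\varnothing$. They are orthogonal to this common part and to each other. In particular,

$$
\sum_\nu\operatorname{Tr}\big(\varrho(F_\nu^{(t)})^2\big)\ge\alpha^{2s}x_t . \tag{D5}
$$

In $\pi(F_\nu^{(t)})-G_\nu$, the coefficient of a term with $|S|=r\ge1$ has modulus

$$
2^{-t}\big|\alpha^{s-r}\beta^r-(-1)^r\alpha^{s+r}\beta^{-r}\big|\le2^{1-t}\beta^{-s}.
$$

Summing the squared lengths over $\nu$, $S$ and the $2^t$ copies gives

$$
\sum_\nu\varphi\Big(\big(\pi(F_\nu^{(t)})-G_\nu\big)^2\Big)\le4\beta^{-2s}2^{-t}A . \tag{D6}
$$

Let $|\Omega\rangle=\sum_{i,j}(\sqrt\varrho)_{ij}|i\rangle|j\rangle$ be the canonical purification of $\varrho$. It satisfies $\langle\Omega|X\otimes Y^{\mathsf T}|\Omega\rangle=\operatorname{Tr}(\sqrt\varrho\,X\sqrt\varrho\,Y)$. Therefore

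$$
\langle\Omega|(F_\nu^{(t+1)})^2|\Omega\rangle
=\tfrac12\operatorname{Tr}\big(\varrho(F_\nu^{(t)})^2\big)+\tfrac12\operatorname{Tr}\big(\sqrt\varrho\,F_\nu^{(t)}\sqrt\varrho\,F_\nu^{(t)}\big).
$$

Sum over $\nu$ and apply Lemma 4 together with Eqs. (D5) and (D6). We obtain

$$
x_{t+1}\ge(1-\beta^2)^s\,x_t-2\beta^{-2s}2^{-t}A\qquad(0<\beta<1). \tag{D7}
$$

**Even degree: summing the losses.** At step $t$, choose $\beta_t^2=2^{-1-t/(2s)}$. These numbers are summable, so $\kappa_s=\prod_{t\ge0}(1-\beta_t^2)^s$ is positive and depends only on $s$. The subtracted term in Eq. (D7) becomes $2^{s+1-t/2}A$, which is also summable. Hence, for every $t$,

$$
x_t\ge\kappa_s\,\sigma(\mathbf f)^2-2^{s+3}A . \tag{D8}
$$

**Even degree: the limit.** It remains to show that $\limsup_tx_t\le w^2$, where $w=w(\mathbf f)$. This is the usual asymptotic commutativity of averages over many copies [20], and we verify it directly. Keep $N$ and $\mathbf f$ fixed. For every real unit vector $v$,

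$$
\Big\|\sum_\nu v_\nu F_\nu^{(t)}\Big\|\le w,\qquad
\big\|[F_\nu^{(t)},F_{\nu'}^{(t)}]\big\|\le2^{1-t}w^2 .
$$

Let $v$ be uniform on the unit sphere, and put $\mu_h=\mathbb E\,v_1^{2h}$ for an integer $h\ge1$. For commuting variables $y_\nu$, we have the polynomial identity

$$
\mathbb E\Big(\sum_\nu v_\nu y_\nu\Big)^{2h}=\mu_h\Big(\sum_\nu y_\nu^2\Big)^h .
$$

Substitute $y_\nu=F_\nu^{(t)}$. Reordering the finitely many monomials produces an error whose norm tends to zero as $t\to\infty$. Thus $\mu_h(\limsup_tx_t)^h\le w^{2h}$. Since $\mu_h^{1/h}\to1$ as $h\to\infty$, we get $\limsup_tx_t\le w^2$.

Combining this with Eq. (D8) gives $\sigma(\mathbf f)^2\le\kappa_s^{-1}\big(w(\mathbf f)^2+2^{s+3}A\big)$. ∎

---

## References

[1] A. Peruzzo et al., A variational eigenvalue solver on a photonic quantum processor, *Nat. Commun.* 5, 4213 (2014).

[2] J. Romero et al., Strategies for quantum computing molecular energies using the unitary coupled cluster ansatz, *Quantum Sci. Technol.* 4, 014008 (2018).

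[3] H. R. Grimsley, S. E. Economou, E. Barnes and N. J. Mayhall, An adaptive variational algorithm for exact molecular simulations on a quantum computer, *Nat. Commun.* 10, 3007 (2019).

[4] Y. Du, Z. Tu, X. Yuan and D. Tao, Efficient measure for the expressivity of variational quantum algorithms, arXiv:2104.09961.

[5] M. C. Caro et al., Generalization in quantum machine learning from few training data, *Nat. Commun.* 13, 4919 (2022).

[6] S. Bravyi, D. Gosset, R. König and K. Temme, Approximation algorithms for quantum many-body problems, *J. Math. Phys.* 60, 032203 (2019).

[7] E. R. Anschuetz, C.-F. Chen, B. T. Kiani and R. King, Strongly interacting fermions are non-trivial yet non-glassy, arXiv:2408.15699.

[8] A. Haldar, O. Tavakol and T. Scaffidi, Variational wave functions for Sachdev-Ye-Kitaev models, *Phys. Rev. Research* 3, 023020 (2021).

[9] M. B. Hastings and R. O'Donnell, Optimizing strongly interacting fermionic Hamiltonians, *Proc. 54th STOC*, 776 (2022).

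[10] Y. Herasymenko, M. Stroeks, J. Helsen and B. Terhal, Optimizing sparse fermionic Hamiltonians, *Quantum* 7, 1081 (2023).

[11] J. Basso, C.-F. Chen and A. M. Dalzell, Optimizing random local Hamiltonians by dissipation, arXiv:2411.02578.

[12] A. Zlokapa, A rigorous quasipolynomial-time classical algorithm for SYK thermal expectations, arXiv:2604.21089.

[13] O. Parekh, Improved classical optimization of fermionic Hamiltonians beyond Gaussian states, arXiv:2610.12844.

[14] R. Latała, Estimates of moments and tails of Gaussian chaoses, *Ann. Probab.* 34, 2315 (2006).

[15] W. Linz, L-systems and the Lovász number, arXiv:2402.05818.

[16] A quantitative de Finetti theorem for fermion pairs, arXiv:2612.22877.

[17] T. Barthel and J. Lu, Fundamental limitations for measurements in quantum many-body systems, *Phys. Rev. Lett.* 121, 080406 (2018).

[18] A. Fujiwara and H. Imai, A fibre bundle over manifolds of quantum channels and its application to quantum statistics, *J. Phys. A* 41, 255304 (2008).

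[19] B. M. Escher, R. L. de Matos Filho and L. Davidovich, General framework for estimating the ultimate precision limit in noisy quantum-enhanced metrology, *Nat. Phys.* 7, 406 (2011).

[20] G. A. Raggio and R. F. Werner, Quantum statistical mechanics of general mean field systems, *Helv. Phys. Acta* 62, 980 (1989).
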